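# A bounded orbit theorem and a linear error bound for continuous asymptotically strictly pseudocontractive mappings in the intermediate sense in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a continuous self-mapping of a closed convex, possibly unbounded, subset of a real Hilbert space. Suppose that $T$ is asymptotically $\kappa$-strictly pseudocontractive in the intermediate sense, with any $\kappa<1$. We prove that $T$ has a fixed point if and only if it has a bounded orbit, and that
$$d(x,F(T))\le \Gamma\,\limsup_{n\to\infty}\|x-T^nx\|,$$
where $\Gamma$ depends only on $\kappa$. The same holds for uniformly $L$-Lipschitzian asymptotically pseudocontractive mappings, for every $L$, with $\Gamma$ depending only on $L$. No compactness, asymptotic regularity or rate for the asymptotic constants is assumed. The proof combines a construction of common approximate fixed points of two iterates with a Helly-type lemma for arithmetic progressions, which we derive from the large sieve inequality.

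**MSC:** 47H09; 47H10; 47H05; 47J25; 11N35

**Keywords:** fixed point; bounded orbit; error bound; asymptotically strictly pseudocontractive in the intermediate sense; large sieve; Hilbert space

## 1 Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We do not require $C$ to be bounded. We write $P_D$ for the metric projection onto a closed convex set $D$, and $d(x,D)$ for the distance from $x$ to $D$, with $d(x,\emptyset)=\infty$. For $T:C\to C$, let $F(T)$ be its fixed point set and put
$$\rho(x)=\limsup_{n\to\infty}\|x-T^nx\|,\qquad x\in C.$$
Thus $\rho(x)<\infty$ exactly when the orbit $\{T^nx\}$ is bounded. The mapping $T$ is called

(i) *pseudocontractive* if $I-T$ is monotone;

(ii) *uniformly $L$-Lipschitzian* if every iterate $T^n$ is $L$-Lipschitz continuous;

(iii) *asymptotically pseudocontractive* [1] if, for some sequence $k_n\to1$,
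$$\langle T^nx-T^ny,x-y\rangle\le k_n\|x-y\|^2,\qquad\forall x,y\in C,\ n\in\mathbb N;$$

(iv) *asymptotically $\kappa$-strictly pseudocontractive ($\kappa$-SPC) in the intermediate sense* [2], where $\kappa\in[0,1)$, if there are nonnegative sequences $\gamma_n\to0$ and $\tau_n\to0$ such that
$$\|T^nx-T^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|(I-T^n)x-(I-T^n)y\|^2+\tau_n \tag{1.1}$$
for all $x,y\in C$ and $n\in\mathbb N$. The case $\tau_n=0$ goes back to [3].

Strongly convergent projection methods for the class (iv) were obtained by Sahu, Xu and Yao [2] for one mapping and by Ezeora and Shehu [4] for an infinite family. Tianchai [5] treated an infinite family together with an inclusion problem and an equilibrium problem. These theorems assume that the solution set is nonempty and bounded. The scheme in [5] also uses the correction $\gamma_n\Delta_n^2+\tau_n$, where $\Delta_n$ is the supremum of the distances from the current iterate to the unknown solutions.

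This leaves two questions, already for a single mapping. When does a fixed point exist? Can the distance to it be estimated from the iterates of $T$? The classical answers, stated for Hilbert spaces, are as follows.

**Theorem BP** (Browder and Petryshyn [6]) *A nonexpansive mapping $T:C\to C$ has a fixed point if and only if it has a bounded orbit.*

**Theorem GK** (Goebel and Kirk [7], Kirk [8]) *If $C$ is bounded and a continuous mapping $T:C\to C$ satisfies (1.1) with $\kappa=0$, then $F(T)\ne\emptyset$.*

**Theorem L** (Lifshitz [9]) *If $T:C\to C$ is uniformly $L$-Lipschitzian with $L<\sqrt2$ and has a bounded orbit, then $F(T)\neq\emptyset$.*

Recent work in the direction of Theorem L can be found in [10, 11]. A restriction on $L$ is unavoidable there, since Baillon constructed a fixed point free example on a bounded set with $L=\pi/2$ (see [12, Chapter 16]). Inequality (1.1) gives the asymptotic Lipschitz constant $(1+\kappa)/(1-\kappa)$, which is below $\sqrt2$ only for $\kappa<3-2\sqrt2$. For arbitrary $L$, the closest published result known to us is due to Zhou.

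**Theorem Z** (Zhou [13]) *Let $C$ be bounded and let $T:C\to C$ be uniformly Lipschitzian and asymptotically pseudocontractive. If $\sup_{x\in C}\|T^{n+1}x-T^nx\|\to0$, then $F(T)\ne\emptyset$.*

The last hypothesis excludes even a nontrivial rotation of a disc. On the other hand, the usual argument for $\kappa=0$, which shows that the asymptotic center of an orbit is fixed, fails for every $\kappa>0$.

**Example 1.1** Let $\lambda>1$. On $C=\mathbb R$, put $Tx=-\lambda x$ for $x\ge0$ and $Tx=-x/\lambda$ for $x<0$. Then $T^2=I$, and all difference quotients of $T$ lie in $[-\lambda,0]$. Hence (1.1) holds with $\gamma_n=\tau_n=0$ and $\kappa=(\lambda-1)/(\lambda+1)$. The orbit of $1$ has asymptotic center and ergodic mean $(1-\lambda)/2$, whereas $F(T)=\{0\}$.

**Example 1.2** On $C=[0,1]$, put $T0=1$ and $Tx=x/2$ for $x>0$. Then (1.1) holds with $\kappa=\gamma_n=0$ and $\tau_n=4^{1-n}$. We have $T^n0\to0$ but $F(T)=\emptyset$. So some continuity is needed to obtain a fixed point.

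We prove that Theorem BP holds for continuous mappings in the class (iv) for every $\kappa<1$, and for uniformly $L$-Lipschitzian mappings in the class (iii) for every $L$. It holds in the quantitative form $d(x,F(T))\le\Gamma\rho(x)$, where $\Gamma$ depends only on $\kappa$ or on $L$.

The proof has two main ingredients. First, if $\rho(x)\le1$, then any two high iterates $T^a$ and $T^b$ have a common approximate fixed point of accuracy $t^{-11}$ at distance $O(t)$ from $x$. Such a point is almost fixed by $T^n$ for all $n$ in a long arithmetic progression. Second, the large sieve inequality merges these points, one for each progression, into a single point that is almost fixed by most iterates in a long interval.

## 2 Preliminaries

Both classes will be treated through the following condition.

**Definition 2.1** Let $L\ge1$. A mapping $T:C\to C$ satisfies *condition* $(\mathrm P_L)$ if, for each bounded set $B\subset C$, there are $\varepsilon_n\in[0,\infty]$ with $\varepsilon_n\to0$ such that, for all $x,y\in B$ and $n\in\mathbb N$,
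$$\langle (I-T^n)x-(I-T^n)y,x-y\rangle\ge-\varepsilon_n, \tag{2.1}$$
$$\|T^nx-T^ny\|\le L\|x-y\|+\varepsilon_n. \tag{2.2}$$

We may always take $\{\varepsilon_n\}$ nonincreasing. The condition is preserved, with the same $L$, under restriction to an invariant closed convex subset and under the rescaling $y\mapsto s^{-1}T(sy)$, $s>0$. By (2.2),
$$\rho(y)\le\rho(x)+(L+1)\|x-y\|,\qquad\forall x,y\in C. \tag{2.3}$$
In particular, one orbit is bounded if and only if all are.

**Lemma 2.2** *A uniformly $L$-Lipschitzian asymptotically pseudocontractive mapping, $L\ge 1$, satisfies $(\mathrm P_L)$. A mapping satisfying (1.1) satisfies $(\mathrm P_L)$ with $L=(1+\kappa)/(1-\kappa)$.*

*Proof* The first assertion is immediate. For the second (compare [2]), put $A_n=I-T^n$ and rewrite (1.1) as
$$(1-\kappa)\|A_nx-A_ny\|^2\le2\langle A_nx-A_ny,x-y\rangle+\gamma_n\|x-y\|^2+\tau_n. \tag{2.4}$$
This gives (2.1). Let $a=\|T^nx-T^ny\|$, $b=\|x-y\|$ and $e=\gamma_nb^2+\tau_n$. By (1.1), $a^2\le b^2+\kappa(a+b)^2+e$, that is, $(1-\kappa)(a-Lb)(a+b)\le e$. Hence $a\le Lb+\sqrt{e/(1-\kappa)}$, which gives (2.2). □

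We shall often use the following inequality. If $S:C\to C$ and $u,y\in C$ satisfy $\langle(u-Su)-(y-Sy),u-y\rangle\ge-\varepsilon$, then
$$\begin{aligned}\langle y-Sy,u-y\rangle&\le\varepsilon+\langle u-Su,u-y\rangle\\&=\varepsilon+\tfrac12\big(\|u-Su\|^2+\|u-y\|^2-\|Su-y\|^2\big).\end{aligned} \tag{2.5}$$
The left side is affine in $u$. The last two terms telescope when $u$ runs along an orbit, as in the proof of Baillon's ergodic theorem [14]. The next lemma is a quantitative form of Minty's device.

**Lemma 2.3** *Let $S:C\to C$, let $B\subset C$ be convex, and let $\varepsilon,\beta\ge0$. Suppose that $\|Sx-Sy\|\le L\|x-y\|+\varepsilon$ on $B$. If $v,Sv\in B$ and $\langle y-Sy,v-y\rangle\le\beta$ for all $y\in B$, then*
$$\|v-Sv\|\le2\sqrt{(L+1)\beta}+2\varepsilon.$$

*Proof* Put $e=v-Sv$, $s=1/(2L+2)$ and $y=v-se\in B$. Then $\|(y-Sy)-e\|\le\|e\|/2+\varepsilon$, so
$$\beta\ge s\langle y-Sy,e\rangle\ge \tfrac s2\|e\|\big(\|e\|-2\varepsilon\big).$$
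If $\|e\|>2\varepsilon$, this gives $(\|e\|-2\varepsilon)^2\le4(L+1)\beta$. □

**Lemma 2.4** *Let $g:C\to C$ be a continuous pseudocontraction, $z\in C$ and $r>0$. There is $y\in C$ such that*
$$\|y-z\|\le r,\qquad r\|y-gy\|=\langle y-gy,z-y\rangle.$$

*Proof* Let $D=\{v\in C:\|v-z\|\le r\}$. A variational inequality for a continuous monotone operator on a nonempty bounded closed convex subset of $H$ has a solution [15, Chapter III]. Hence there is $y\in D$ with $\langle y-gy,v-y\rangle\ge0$ for all $v\in D$, that is, $y=P_D(gy)$.

The projection of $gy$ onto the closed ball with center $z$ and radius $r$ lies on the segment $[z,gy]\subset C$, so it equals $y$. Thus either $gy=y$, or $\|y-z\|=r$ and $y-gy$ is a positive multiple of $z-y$. The identity holds in both cases. □

For $g:C\to C$, we use the dual gap function of $I-g$,
$$\varphi_g(z)=\sup_{y\in C}\langle y-gy,z-y\rangle\in[0,\infty],\qquad z\in C.$$
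The important feature of the next lemma is that its last estimate is linear in $\varphi_g(z)$.

**Lemma 2.5** *For $L\ge1$ and $\eta\in(0,1)$, there is $c=c(L,\eta)\ge1$ with the following property. Let $g,h:C\to C$ be commuting $L$-Lipschitz pseudocontractions. Let $z\in C$ and $\delta>0$ satisfy $\varphi_h(z)\le\delta^2$ and $\varphi_g(z)<\infty$. Then some $y\in C$ satisfies*
$$\|y-z\|\le c\delta,\qquad\|y-hy\|\le\eta\delta,\qquad\|y-gy\|\le c\,\varphi_g(z)/\delta.$$

*Proof* By rescaling, assume that $\delta=1$. Put $\mu=\eta^2/4$ and $s=\mu/(L+2)^2$, and define $G:C\to C$ by the convex combination
$$Gy=(1-s-s\mu)y+s\,hy+s\mu z.$$
The operator $y\mapsto y-hy+\mu(y-z)$ is $\mu$-strongly monotone and $(L+2)$-Lipschitz. Hence $G$ is a contraction with constant $q=\sqrt{1-s\mu}$. Its fixed point $u$ satisfies $u-hu=\mu(z-u)$. Therefore $\mu\|z-u\|^2\le\varphi_h(z)\le1$, and so
$$\|u-z\|\le2/\eta,\qquad\|u-hu\|\le\eta/2. \tag{2.6}$$

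Put $\sigma=\eta/(4L+4)$ and $r=(1-q)\sigma$. Apply Lemma 2.4 repeatedly to $g$ with radius $r$. Let $y_0$ be a point obtained from the center $z$, and let $y_{k+1}$ be a point obtained from the center $Gy_k$. Since $\|y_{k+1}-u\|\le q\|y_k-u\|+r$, induction gives
$$\|y_k-u\|\le2q^k/\eta+\sigma. \tag{2.7}$$
Choose $m=m(L,\eta)$ with $2q^m/\eta\le\sigma$. Then
$$\|y_m-z\|\le 2/\eta+2\sigma,\qquad\|y_m-hy_m\|\le\eta/2+2\sigma(L+1)=\eta.$$

It remains to estimate $e_k=\|y_k-gy_k\|$. By (2.6) and (2.7), all the points $y_k$ and $hy_k$ lie in a set of diameter at most $R=R(L,\eta)$. Lemma 2.4 gives $re_0\le\varphi_g(z)$. Since $g$ and $h$ commute, $\|hy_k-ghy_k\|\le Le_k$. Thus, for $v=y_k$ and for $v=hy_k$, the monotonicity of $I-g$ yields
$$\langle y_{k+1}-gy_{k+1},v-y_{k+1}\rangle\le\langle v-gv,v-y_{k+1}\rangle\le LRe_k.$$
For $v=z$, the left side is at most $\varphi_g(z)$. As $Gy_k$ is a convex combination of these three points,
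$$re_{k+1}=\langle y_{k+1}-gy_{k+1},Gy_k-y_{k+1}\rangle\le LRe_k+\varphi_g(z).$$
Hence $e_m$ is at most $\varphi_g(z)$ times a constant depending only on $L$ and $\eta$. Take $y=y_m$. □

**Lemma 2.6** *For $L\ge1$, there is $c_1=c_1(L)\ge1$ with the following property. Let $g,h:C\to C$ be commuting pseudocontractions and let $x\in C$. Suppose that $g^ih^j$ is $L$-Lipschitz and $\|g^ih^jx-x\|\le1$ for all $i,j\ge0$. Then, for every $t\ge1$, there is $p\in C$ with*
$$\|p-x\|<c_1t,\qquad\|p-gp\|<t^{-11},\qquad\|p-hp\|<t^{-11}.$$

*Proof* We claim that for every $p\in C$ there is $z\in C$ with
$$\|z-x\|\le L\|p-x\|+1,\quad\varphi_g(z)\le L^2\|p-gp\|^2,\quad\varphi_h(z)\le L^2\|p-hp\|^2. \tag{2.8}$$
Indeed, each point $u=g^ih^jp$ satisfies $\|u-x\|\le L\|p-x\|+1$ and $\|u-gu\|\le L\|p-gp\|$. Let $z_n$ be the mean of these points over $0\le i,j<n$. Fix $y\in C$ and average (2.5) with $S=g$ and $\varepsilon=0$. The last two terms telescope in $i$, so
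$$\langle y-gy,z_n-y\rangle\le\tfrac12L^2\|p-gp\|^2+O(1/n).$$
The same argument applies to $h$. Any weak cluster point $z$ of $\{z_n\}$ therefore satisfies (2.8).

Now put
$$\theta=(2L)^{-11},\qquad\eta=\theta/L,\qquad c=c(L,\eta),\qquad\omega=\eta/c,\qquad\delta_k=\theta^k/\omega.$$
We construct $p_k\in C$ such that
$$\|p_k-hp_k\|\le\delta_k,\qquad\|p_k-gp_k\|\le\omega\delta_k. \tag{2.9}$$
Since $\omega\le1$, we may take $p_0=x$. Given $p_k$, take $z$ from (2.8) and apply Lemma 2.5 with $\delta=L\delta_k$. The resulting point $p_{k+1}$ satisfies
$$\|p_{k+1}-hp_{k+1}\|\le\eta L\delta_k=\delta_{k+1},\qquad\|p_{k+1}-gp_{k+1}\|\le cL\omega^2\delta_k=\omega\delta_{k+1}.$$
Moreover, $\|p_{k+1}-x\|\le L\|p_k-x\|+1+cL/\omega$, and hence
$$\|p_k-x\|\le(1+cL/\omega)(2L)^k.$$
Let $k$ be the least index with $\delta_k<t^{-11}$. Then $k\ge1$, and $\delta_{k-1}\ge t^{-11}$ implies $(2L)^k\le2Lt/\omega$. Thus $p=p_k$ works, with $c_1=3L(1+cL/\omega)/\omega$. □

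We transfer this lemma to high iterates by means of an ultrapower. Ultrapowers were used in a similar way for asymptotically nonexpansive mappings in [16, 17].

**Lemma 2.7** *Let $T$ satisfy $(\mathrm P_L)$, let $\rho(x)\le1$, and let $t\ge1$. There is $n_0$ such that, for all integers $a,b\ge n_0$, some $p\in C$ satisfies*
$$\|p-x\|<c_1t,\qquad\|p-T^ap\|<t^{-11},\qquad\|p-T^bp\|<t^{-11}.$$

*Proof* Otherwise there are pairs $(a_k,b_k)$, with $a_k,b_k\to\infty$, for which no such point exists. Let $\widetilde H$ be the ultrapower of $H$ along a free ultrafilter $\mathcal U$ on $\mathbb N$. It is a Hilbert space, and the classes $[y_k]$ of bounded sequences in $C$ form a closed convex subset $\widetilde C$.

By (2.2) and the boundedness of the orbit of $x$, the formulas
$$g[y_k]=[T^{a_k}y_k],\qquad h[y_k]=[T^{b_k}y_k]$$
define self-mappings of $\widetilde C$. They commute, and they are pseudocontractive by (2.1). For $(i,j)\ne(0,0)$, the mapping $g^ih^j$ is induced by the iterates $T^{ia_k+jb_k}$, whose exponents tend to infinity. It is therefore $L$-Lipschitz and moves $[x]$ by at most $\rho(x)\le1$.

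Lemma 2.6 gives a point $[p_k]\in\widetilde C$ satisfying the three strict inequalities. They then hold for $p_k$ for all $k$ in some member of $\mathcal U$, a contradiction. □

**Lemma 2.8** (Large sieve inequality; see [18]) *Let $J$ consist of $N$ consecutive integers, let $v_n\in\mathbb C$ for $n\in J$, and put $V(\theta)=\sum_{n\in J}v_ne^{2\pi in\theta}$. For every $Y\ge1$,*
$$\sum_{q\le Y}\ \sum_{\substack{1\le j\le q\\ \gcd(j,q)=1}}|V(j/q)|^2\le(N+Y^2)\sum_{n\in J}|v_n|^2.$$

Summing over coordinates in an orthonormal basis gives the same inequality for vectors $v_n$ in a complex Hilbert space.

The next lemma is modeled on the dimension-free Helly theorem of Adiprasito, Bárány, Mustafa and Terpai [19]. That theorem assumes that every subfamily of a given size has a common point. Here this is known only for subfamilies indexed by arithmetic progressions.

**Lemma 2.9** *Let $K\ge2$ be an integer, let $Q$ be a positive multiple of $K!$, and let $J$ consist of $N=KQ$ consecutive integers. Let $B\subset H$ be closed and convex, of diameter at most $\Delta$, and let $Z_n\subset B$, $n\in J$, be nonempty closed convex sets. Suppose that*
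$$\bigcap_{n\in J,\ n\equiv b\ (\mathrm{mod}\ a)}Z_n\ne\emptyset$$
*for all integers $a\in(Q,2Q]$ and all $b$. Then there is $z\in B$ such that*
$$\frac1N\sum_{n\in J}d(z,Z_n)^2\le\frac{72\Delta^2}{\sqrt K}.$$

*Proof* Let $z$ minimize the continuous convex function $\sum_nd(\cdot,Z_n)^2$ on $B$. Put $v_n=z-P_{Z_n}z$ and $W=\sum_n\|v_n\|^2$. The mean $\bar z$ of the points $P_{Z_n}z$ belongs to $B$, and
$$\sum_n\|\bar z-P_{Z_n}z\|^2=W-N\|z-\bar z\|^2.$$
By minimality, $\bar z=z$, that is, $\sum_nv_n=0$.

For $p\in Z_n$, the projection inequality gives $\|v_n\|^2\le\langle v_n,z-p\rangle$. Using a common point $p$ for a residue class modulo $a\in(Q,2Q]$, we obtain
$$\sum_{n\equiv b\ (a)}\|v_n\|^2\le\Delta\Big\|\sum_{n\equiv b\ (a)}v_n\Big\|.$$
Define $V(\theta)=\sum_nv_ne^{2\pi in\theta}$ in the complexification of $H$, so that $V(0)=0$. Sum over $b$, and apply the Cauchy–Schwarz inequality and Parseval's identity on $\mathbb Z/a\mathbb Z$. This gives
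$$W^2\le\Delta^2a\sum_{b=1}^{a}\Big\|\sum_{n\equiv b\ (a)}v_n\Big\|^2=\Delta^2\sum_{j=1}^{a-1}\|V(j/a)\|^2. \tag{2.10}$$

Let $\mathcal A$ be the set of integers in $(Q,2Q]$ with no prime factor at most $K$. Since $K!$ divides $Q$,
$$|\mathcal A|=Q\prod_{\substack{\ell\le K\\ \ell\text{ prime}}}\Big(1-\frac1\ell\Big)\ge\frac Q2\prod_{\substack{3\le m\le K\\ m\text{ odd}}}\sqrt{\frac{m-2}{m}}\ge\frac{Q}{2\sqrt K}.$$
If $a\in\mathcal A$ and $1\le j<a$, then the reduced denominator $q$ of $j/a$ satisfies $K<q\le2Q$. A given reduced fraction with denominator $q$ occurs for at most $2Q/q$ values of $a$. Split the denominators into the ranges $X<q\le2X$, where $X=2^kK<2Q$ and $k\ge 0$. Lemma 2.8 gives
$$\sum_{a\in\mathcal A}\sum_{j=1}^{a-1}\|V(j/a)\|^2\le\sum_X\frac{2Q}{X}(N+4X^2)W\le\Big(\frac{4QN}{K}+32Q^2\Big)W=36Q^2W.$$
Summing (2.10) over $\mathcal A$, we conclude that $W\le72\Delta^2Q\sqrt K=72\Delta^2N/\sqrt K$. □

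## 3 Main results

For $T:C\to C$, put
$$E(T)=\{p\in C:T^np\to p\}=\{p\in C:\rho(p)=0\}.$$

**Theorem 3.1** *For each $L\ge1$, there is a constant $\Gamma=\Gamma(L)\ge1$ with the following property. Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $T:C\to C$ satisfy $(\mathrm P_L)$ and have a bounded orbit. Then $E(T)$ is nonempty, closed and convex, and*
$$\frac{\rho(x)}{L+1}\le d(x,E(T))\le\Gamma\rho(x),\qquad\forall x\in C. \tag{3.1}$$
*If, in addition, $T^m$ is continuous for some $m\ge1$, then $E(T)=F(T)$.*

*Proof* The main task is to find $\Gamma_0=\Gamma_0(L)$ such that, for each $x\in C$, some $w\in C$ satisfies
$$\|w-x\|\le\Gamma_0\rho(x),\qquad\rho(w)\le\tfrac12\rho(x). \tag{3.2}$$
By (2.3), $\rho(x)$ is finite. If $\rho(x)=0$, take $w=x$. Otherwise, rescale so that $\rho(x)=1$.

Fix an integer $t\ge2$, to be chosen later in terms of $L$ alone, and put $K=t^8$. The constants $c_2,c_3,c_4$ below depend only on $L$, and not on $t$. Let
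$$B_j=\{y\in C:\|y-x\|\le(3L)^jc_1t\},\qquad j=0,1,2,$$
and let $\{\varepsilon_n\}$ be a nonincreasing sequence as in Definition 2.1 for $B_2$. For all large $n$, (2.2) gives $\|T^ny-x\|\le L\|y-x\|+2$ on $B_2$. Hence there is $n_1$, at least as large as $n_0$ in Lemma 2.7, such that
$$T^nB_0\subset B_1,\qquad T^nB_1\subset B_2,\qquad\varepsilon_n\le t^{-11},\qquad\forall n\ge n_1. \tag{3.3}$$
Let $Q\ge n_1$ be a multiple of $K!$, and put $N=KQ$ and $J=\{N+1,\dots,2N\}$.

*Step 1. Each progression in $J$ with difference in $(Q,2Q]$ has a common approximate fixed point.* For $n\in J$, let $Z_n$ be the closed convex hull of
$$\{p\in B_0:\|p-T^np\|\le2Lt^{-3}\}. \tag{3.4}$$
Let $a\in(Q,2Q]$ be an integer. A residue class modulo $a$ meets $J$ in a set $\{b,b+a,\dots,b+la\}$ with $b>N$ and $l<K$. Take $p\in B_0$ from Lemma 2.7 for these $a$ and $b$. For $0\le k\le l$, (2.2) and (3.3) give
$$\begin{aligned}\|p-T^{b+ka}p\|&\le\|p-T^bp\|+\sum_{i=0}^{k-1}\|T^{b+ia}p-T^{b+ia}(T^ap)\|\\&\le K(L+1)t^{-11}\le2Lt^{-3}.\end{aligned}$$
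Thus $p\in Z_n$ for every $n\in J$ in this residue class. In particular, all the sets $Z_n$ are nonempty. Lemma 2.9, with $\Delta=2c_1t$, provides $z_Q\in B_0$ such that
$$\frac1N\sum_{n\in J}d(z_Q,Z_n)^2\le288c_1^2t^{-2}. \tag{3.5}$$

*Step 2. The point $z_Q$ is almost fixed in mean square.* Let $n\in J$ and $y\in B_1$, and let $p$ belong to the set (3.4). By the first line of (2.5),
$$\langle y-T^ny,p-y\rangle\le t^{-11}+2Lt^{-3}(1+3L)c_1t\le c_2t^{-2}.$$
The left side is continuous and affine in $p$, so the estimate holds for every $p\in Z_n$. Lemma 2.3, applied on $B_1$, now gives $\|p-T^np\|\le c_3/t$ for all $p\in Z_n$. Taking $p=P_{Z_n}z_Q$ and using (2.2), we find
$$\|z_Q-T^nz_Q\|\le(L+1)\,d(z_Q,Z_n)+c_3t^{-1}+t^{-11}.$$
Together with (3.5), this yields
$$\frac1N\sum_{n\in J}\|z_Q-T^nz_Q\|^2\le c_4t^{-2}. \tag{3.6}$$

*Step 3. Passage to a point that does not depend on $Q$.* For $n>N$, write $u_n=T^nz_Q\in B_1$, and put
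$$w_Q=\frac1N\sum_{n\in J}u_n\in B_1.$$
Fix $k\ge n_1$ and $y\in B_2$. Apply (2.5) with $S=T^k$ and $u=u_n$, and use $\frac12\|u_n-u_{n+k}\|^2\le\|u_n-z_Q\|^2+\|u_{n+k}-z_Q\|^2$. We get
$$\begin{aligned}\langle y-T^ky,u_n-y\rangle\le{}&\varepsilon_k+\|u_n-z_Q\|^2+\|u_{n+k}-z_Q\|^2\\&+\tfrac12\big(\|u_n-y\|^2-\|u_{n+k}-y\|^2\big).\end{aligned}$$
Average over $n\in J$. All points on the right lie in the fixed bounded set $B_2$, so shifting the index by $k$ changes each average by $o(1)$ as $Q\to\infty$. By (3.6),
$$\langle y-T^ky,w_Q-y\rangle\le\varepsilon_k+2c_4t^{-2}+o(1).$$
Let $w\in B_1$ be a weak cluster point of $\{w_Q\}$ as $Q\to\infty$ through the multiples of $K!$. Then
$$\langle y-T^ky,w-y\rangle\le\varepsilon_k+2c_4t^{-2},\qquad\forall y\in B_2,\ k\ge n_1.$$
Since $T^kw\in B_2$, Lemma 2.3 applies on $B_2$. Letting $k\to\infty$ gives
$$\rho(w)\le\frac{2\sqrt{2(L+1)c_4}}{t}.$$
Choose $t=t(L)$ so that the right side is at most $1/2$. Then (3.2) holds with $\Gamma_0=3Lc_1t$.

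*Step 4. Conclusion.* Starting from $x_0=x$, use (3.2) to construct $\{x_k\}$ with
$$\rho(x_k)\le2^{-k}\rho(x),\qquad\|x_{k+1}-x_k\|\le2^{-k}\Gamma_0\rho(x).$$
This sequence converges to some $p\in C$ with $\|p-x\|\le2\Gamma_0\rho(x)$, and $\rho(p)=0$ by (2.3). This proves that $E(T)\neq\emptyset$ and gives the upper bound in (3.1), with $\Gamma=2\Gamma_0$. The lower bound and the closedness of $E(T)$ follow from (2.3).

Let $v$ be a convex combination of $p,p'\in E(T)$. Choose a bounded convex set $B\subset C$ containing $p$, $p'$ and the orbit of $v$. Applying the first line of (2.5) to $p$ and to $p'$, we see that
$$\sup_{y\in B}\langle y-T^ny,v-y\rangle\to0.$$
By Lemma 2.3, $v\in E(T)$. Hence $E(T)$ is convex.

Finally, $F(T)\subset E(T)$ always holds. If $T^m$ is continuous and $p\in E(T)$, then $T^mp=\lim_nT^{m+n}p=p$. Consequently $Tp=T^{km+1}p\to p$ as $k\to\infty$, and so $p\in F(T)$. □

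**Remark 3.2**

1. The constant $\Gamma$ is independent of $C$, of the dimension of $H$, and of the speed at which the errors in $(\mathrm P_L)$ tend to zero. It can be calculated from the proof, since the ultrapower affects only the threshold $n_0$. The resulting value is very large, and we make no claim about the best one.
2. Condition (2.1) cannot be omitted, by Baillon's example. Continuity cannot be omitted from the last assertion, by Example 1.2.
3. The upper limit in the definition of $\rho$ cannot be replaced by a lower limit, by Example 1.1. Nor can $\rho(x)$ be replaced by $\|x-Tx\|$, as the mappings $Tx=(1-\epsilon)x$ show.

Lemma 2.2 and Theorem 3.1 give the results announced in the introduction.

**Corollary 3.3** *Let $\kappa\in[0,1)$, and let $T:C\to C$ be continuous and asymptotically $\kappa$-SPC in the intermediate sense. Then $F(T)\neq\emptyset$ if and only if $T$ has a bounded orbit. In that case,*
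$$d(x,F(T))\le\Gamma\Big(\frac{1+\kappa}{1-\kappa}\Big)\limsup_{n\to\infty}\|x-T^nx\|,\qquad\forall x\in C.$$

**Corollary 3.4** *Let $L\ge1$, and let $T:C\to C$ be uniformly $L$-Lipschitzian and asymptotically pseudocontractive. Then $F(T)\ne\emptyset$ if and only if $T$ has a bounded orbit. In that case, $d(x,F(T))\le\Gamma(L)\rho(x)$ for all $x\in C$.*

Corollary 3.4 removes the asymptotic regularity from Theorem Z and replaces the boundedness of $C$ by a necessary condition.

The ergodic means need not approach $F(T)$, by Example 1.1. They nevertheless control the distance to it.

**Corollary 3.5** *Let $T$ be as in Corollary 3.3, with a bounded orbit. There is $\Gamma'$, depending only on $\kappa$, such that*
$$d(x,F(T))\le\Gamma'\liminf_{N\to\infty}\Big\|x-\frac1N\sum_{n=1}^NT^nx\Big\|,\qquad\forall x\in C.$$

*Proof* Let $L=(1+\kappa)/(1-\kappa)$ and $d=d(x,F(T))$. Denote the lower limit in the statement by $\lambda$, and put
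$$\sigma^2=\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\|x-T^nx\|^2.$$
Averaging (2.4) with $y=P_{F(T)}x$ gives $(1-\kappa)\sigma^2\le2\lambda d$. By (2.2), applied on the bounded set $\{T^nx:n\ge0\}$,
$$\|x-T^kx\|\le\|x-T^{n+k}x\|+L\|x-T^nx\|+\varepsilon_k.$$
Averaging over $n$ and then letting $k\to\infty$ gives $\rho(x)\le(L+1)\sigma$. Hence
$$d^2\le\Gamma^2(L+1)^2\sigma^2\le\frac{2\Gamma^2(L+1)^2}{1-\kappa}\,\lambda d,$$
and the assertion follows. □

## 4 Applications

The first application gives a criterion, for commuting mappings, for the standing assumption of [4] on the common fixed point set.

**Theorem 4.1** *Let $T_i:C\to C$, $i=1,2,\dots$, be pairwise commuting and continuous, and let each $T_i$ be asymptotically $\kappa_i$-SPC in the intermediate sense. Put $\Omega_m=\bigcap_{i\le m}F(T_i)$.*

(1) *$\Omega_m\ne\emptyset$ if and only if each of $T_1,\dots,T_m$ has a bounded orbit.*

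(2) *If every $T_i$ has a bounded orbit and some $\Omega_m$ is bounded, then $\bigcap_{i=1}^\infty F(T_i)$ is nonempty and bounded.*

*Proof* Necessity in (1) is clear. For sufficiency, put $\Omega_0=C$ and suppose that $\Omega_{i-1}$ is nonempty, closed and convex. It is invariant under $T_i$ by commutativity, and all orbits of $T_i$ are bounded by (2.3). Theorem 3.1, applied on $\Omega_{i-1}$, shows that $\Omega_i$ is nonempty, closed and convex. Assertion (2) follows by weak compactness. □

Next, the modified Mann iteration converges linearly if its exponents are suitably chosen. The exponents depend on $T$ and on the initial point, so this is not a bound on the number of evaluations of $T$.

**Theorem 4.2** *Let $T$ be as in Corollary 3.3, with a bounded orbit, and let $0<\alpha<1-\kappa$. There are $q\in(0,1)$ and $M>0$, depending only on $\alpha$ and $\kappa$, with the following property. For every $x_0\in C$, there are integers $m_0<m_1<\cdots$ such that the sequence*
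$$x_{n+1}=(1-\alpha)x_n+\alpha T^{m_n}x_n$$
*satisfies $\|x_n-p\|\le Mq^n\,d(x_0,F(T))$ for some $p\in F(T)$ and all $n$.*

*Proof* Put $L=(1+\kappa)/(1-\kappa)$, $\beta=\alpha(1-\kappa-\alpha)$, $d_n=d(x_n,F(T))$ and $\rho_n=\rho(x_n)$. If $\rho_n=0$, the sequence is constant from $x_n$ on. Otherwise, choose $m_n$, larger than the preceding exponents, such that
$$\rho_n/2\le\|x_n-T^{m_n}x_n\|\le2\rho_n,\qquad\gamma_{m_n}d_n^2+\tau_{m_n}\le\beta\rho_n^2/8.$$
By (2.4) with $y=P_{F(T)}x_n$, and by (3.1),
$$d_{n+1}^2\le d_n^2-\beta\|x_n-T^{m_n}x_n\|^2+\gamma_{m_n}d_n^2+\tau_{m_n}\le d_n^2-\frac{\beta\rho_n^2}{8}\le q^2d_n^2,$$
where $q^2=1-\beta/(8\Gamma^2)$. Also $\|x_{n+1}-x_n\|\le2\rho_n\le2(L+1)d_n$. Summation gives the assertion with $M=2(L+1)/(1-q)$. □

Finally, for a single mapping, strong convergence to some fixed point can be achieved without the quantities $\gamma_n$, $\tau_n$ and $\Delta_n$ used in [5]. The procedure is an exhaustive search, so its interest is theoretical.

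Fix $x\in C$. Let $D=\{v_1,v_2,\dots\}$ list, in a fixed order of formal expressions, all points obtained from $x$ by finitely many applications of $T$ and of the midpoint operation. Put $r_s(y)=\max_{1\le n\le s}\|y-T^ny\|$. At stage $s$, proceed as follows.

1. Let $y_{s,1}$ be the first of $v_1,\dots,v_s$ with $r_s\le1/2$.
2. Given $y_{s,k}$ with $k<s$, let $y_{s,k+1}$ be the first of $v_1,\dots,v_s$ that has $r_s\le2^{-k-1}$ and lies within $(\Gamma+1)2^{-k}$ of $y_{s,k}$.
3. Stop when $k=s$ or no candidate exists. Let $x_s$ be the last point selected, or $x$ if none was selected.

Each stage uses only $\Gamma=\Gamma(L)$ and finitely many values of $T$.

**Theorem 4.3** *If $T:C\to C$ is continuous, satisfies $(\mathrm P_L)$ and has a bounded orbit, then $\{x_s\}$ converges strongly to a fixed point of $T$.*

*Proof* The set $\overline D$ is closed, convex and $T$-invariant, so Theorem 3.1 applies on it. Put $r=\sup_sr_s$, so that $r\ge\rho$. If $p\in F(T)$, then $r(y)\to0$ as $y\to p$. This follows from (2.2) for the large iterates and from continuity for the finitely many others.

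Define $y_1,y_2,\dots$ by the selection rules above, using $r$ and the whole list $D$. The point $y_1$ exists because $\overline D$ contains a fixed point. Given $y_k$, (3.1) provides a fixed point in $\overline D$ within $\Gamma2^{-k}$ of $y_k$. Points of $D$ close enough to it are admissible, so $y_{k+1}$ exists. The sequence $\{y_k\}$ is Cauchy, and its limit $p$ satisfies $\rho(p)=0$ by (2.3). Thus $p\in F(T)$.

Since $r_s$ increases to $r$, each of the finitely many points rejected before $y_k$ is also rejected at every sufficiently late stage. Induction on $k$ shows that $y_{s,k}=y_k$ for all large $s$. For these $s$ we have $\|x_s-y_k\|\le(\Gamma+1)2^{1-k}$. Letting $s\to\infty$ and then $k\to\infty$ gives $x_s\to p$. □
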